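# Exact Rates for Non-Negative Sparse Representation Vertex Classification: A Critical Latent Dimension of Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse representation classifier (SRC) of Chen, Shen, Vogelstein and Priebe labels a vertex by regressing its adjacency column on those of $n$ labeled vertices. We determine how well it can do, with non-negative coefficients, on dense latent position graphs with two noisy classes. Whenever the edge noise is non-degenerate, SRC is a weighted vote with $O(\sqrt{n\log n})$ effective voters. This holds for orthogonal matching pursuit at every sparsity level and for $\ell_1$ minimization with a preset penalty, and it forces a worst-case excess risk of order at least $(n\log n)^{-1/2}$. Suppose further that the latent space is a closed $m$-dimensional manifold, the link function is smooth and sufficiently rich, and the regression function is twice differentiable with a linear margin. Then SRC needs no tuning, and its worst-case excess risk has exact order $(n\log n)^{-1/2}$ for $m\le3$ and $n^{-4/(m+4)}$ for $m\ge4$. In this setting it is minimax optimal if and only if $m\ge4$. A modification based on common neighbors is optimal in every dimension.

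**Index Terms:** sparse representation, vertex classification, latent position model, model dimension, excess risk, lower bound.

## 1 Introduction

In many networks some vertices carry a class label, and the label of another vertex must be inferred from its connections. A common approach embeds the graph spectrally and classifies the embedded points. This requires an embedding dimension and, for a nonparametric classifier, a neighborhood size.

Chen, Shen, Vogelstein and Priebe [1] proposed the sparse representation classifier (SRC) as a way to avoid choosing a dimension. They state a consistency theorem for stochastic blockmodels, with non-negative coefficients and under an angle condition. They also observe that performance changes little with the sparsity level. In their theorem the latent position determines the label, so a single well-chosen training vertex is enough. When labels are noisy, a classifier must average many labels, and its accuracy depends on how many it uses and where they lie.

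In this paper we find the limit of the method for two classes, dense graphs and non-negative coefficients. There are two main results.

- Under non-degenerate edge noise, SRC effectively averages at most order $\sqrt{n\log n}$ labels. No sparsity level or preset penalty removes this restriction, whatever the link function.
- On smooth models with a rich link function, this is the only loss. Unregularized SRC selects the optimal neighborhood size by itself when the latent dimension is at least four. In lower dimensions it attains our lower bound, including the logarithm.

Section 2 gives the framework and earlier work, and Section 3 explains informally why dimension four appears. Section 4 contains the algorithm and the theorems. Section 5 gives examples, including the contamination models of [1], and Section 6 discusses the scope of the results. All proofs are in the appendix.

## 2 Background and Framework

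### 2.1 Classification with Noisy Labels

Let $(X_i,Y_i)$, $0\le i\le n$, be independent and identically distributed. Here $X_i\sim F$ takes values in a space $\mathcal X$, and $Y_i\in\{-1,1\}$. The regression function is $\eta(x)=E(Y_i\mid X_i=x)$. A prediction $g$ of $Y_0$ has excess risk over the Bayes error $L^*$ equal to
$$\mathcal E(g;\eta)=\Pr(g\ne Y_0)-L^*=E\big[\,|\eta(X_0)|\,\mathbf 1\{g\ne\operatorname{sign}\eta(X_0)\}\big].$$
We set $\operatorname{sign}0=1$.

### 2.2 Vertex Classification in Latent Position Graphs

Let $\kappa:\mathcal X^2\to[0,1]$ be a fixed symmetric measurable link function. Given all positions and labels, distinct vertices $i,j$ are joined independently with probability $\kappa(X_i,X_j)$.

We observe $Y_1,\dots,Y_n$, the adjacency matrix $A=[a_1,\dots,a_n]$ of the training vertices, and the adjacency column $\phi\in\{0,1\}^n$ of the test vertex $0$. The positions, $F$ and $\kappa$ are unknown. We write $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$, with norm $\|\cdot\|_n$.

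### 2.3 Related Work and Definitions

SRC originates in face recognition [2]. After [1], Shen, Chen, Dong and Priebe [3] gave consistency results for a screening variant, again in models with zero Bayes error. Spectral methods are known to be universally consistent for classes of latent position graphs [4], [5]. Gjorgjevski et al. [6] obtain node regression rates for Hölder exponents at most one, using neighbor averages or estimated distances with a chosen bandwidth. With observed features in $\mathbb R^m$ and two derivatives, tuned weighted nearest neighbors achieve excess risk $n^{-4/(m+4)}$ [7]; see [8] for minimax theory.

Two known effects underlie our analysis. Non-negative least squares regularizes itself [9], [10], and noise in the regressors acts as a ridge penalty. Hirshberg [11] is the closest work on the second effect, and bounds the distance between constrained least squares coefficients and a ridge oracle. These results are upper bounds. The usual slow-rate argument leaves an error $\sqrt{\log n/n}$, which exceeds our rate for $m\le3$ by a factor $\log n$. We know of no earlier excess risk rate, upper or lower, for SRC on latent position graphs with noisy labels. Our proofs do not use the consistency theorem of [1].

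**Definition 1 (Non-degenerate Edge Noise).** We require:

**(A1)** There are $\kappa_0>0$ and a set $\mathcal X_0$ with $F(\mathcal X_0)>0$ such that $\kappa_0\le\kappa(u,y)\le1-\kappa_0$ for all $u\in\mathcal X_0$ and $y\in\mathcal X$.

**Definition 2 (Smooth Model of Dimension $m$).** In addition to (A1), we require:

**(A2)** The space $\mathcal X=M\subset\mathbb R^D$ is a compact smooth submanifold of dimension $m\ge1$ without boundary, not necessarily connected. The density of $F$ lies between two positive constants, and $\kappa\in C^2(M\times M)$.

**(A3)** The closure $V(\kappa)$ of $\operatorname{span}\{\kappa(u,\cdot):u\in M\}$ in $C^2(M)$ contains the functions $1,y_1,\dots,y_D,|y|^2$.

Here $\|f\|_{C^2}$ is the largest sup norm of $f$ and its first two covariant derivatives.

**Definition 3 (Label Class).** Let $\mathcal H_R$ be the set of $\eta:M\to[-1,1]$ with $\|\eta\|_{C^2}\le R$ and $F(|\eta|\le t)\le Rt$ for all $t>0$.

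The last requirement is the linear margin condition. It holds for large $R$ when $0$ is a regular value of $\eta$.

## 3 Motivation

This section is heuristic and is not used in the proofs. Each adjacency column is a mean vector plus noise. The squared error $\|\phi-A\beta\|_n^2$ is therefore roughly
$$\text{constant}+(\text{misfit of the means})^2+\text{constant}\cdot\|\beta\|_2^2-2\sum_j\beta_jt_j,$$
where $t_j$ is the chance correlation between the noise in $a_j$ and the noise in $\phi$.

Spread the weights over $k$ vertices placed evenly around $X_0$, within distance $h$. The two middle terms then have order $h^4+1/k$, which is the squared bias plus variance of a local average. Taking $k\asymp nh^m$ and minimizing gives $k\asymp n^{4/(m+4)}$. So least squares on the graph solves the bandwidth selection problem without seeing any labels.

The last term interferes. The $t_j$ have order $n^{-1/2}$. Once $k$ is much larger than $\sqrt n$, favoring lucky columns gains more than further averaging does. The two scales $n^{4/(m+4)}$ and $\sqrt n$ meet at $m=4$.

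## 4 The Sparse Representation Classifier under Label Noise

### 4.1 The Algorithm

Write $J(\beta)=\|\phi-A\beta\|_n^2$.

**Algorithm 1 (Non-negative SRC).**

1. Compute $\beta\ge0$ in one of two ways.
   - *$\ell_1$ minimization.* Take a minimizer $\beta^\lambda$ of $J(\beta)+2\lambda\sum_j\|a_j\|_n\beta_j$ over $\beta\ge0$.
   - *Orthogonal matching pursuit* [12]. Start from $\beta^{(0)}=0$. At step $t$, select an index maximizing $\langle a_j,\phi-A\beta^{(t)}\rangle_n/\|a_j\|_n$. Let $\beta^{(t+1)}$ minimize $J$ over non-negative vectors supported on the indices selected so far. If the maximum is not positive, keep the current vector from then on. Return $\beta^{(s)}$.
2. Write $\beta=\beta_++\beta_-$, where $\beta_\pm$ retains the coordinates with $Y_j=\pm1$.
3. Output $+1$ if $J(\beta_+)\le J(\beta_-)$, and $-1$ otherwise.

The factors $\|a_j\|_n$ implement the column normalization of [1]. Zero columns receive coefficient zero. Ties in step 1 are broken measurably and without using labels.

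A *non-negative SRC* is any instance of Algorithm 1 in which $\lambda\ge0$ depends only on $(n,\phi)$, or $s\ge1$ depends only on $(n,A,\phi)$. We call it *saturated* if $\lambda=0$ or $s\ge\sqrt{n\log n}$. The choice $\lambda=0$ is plain non-negative least squares and has no tuning parameter.

### 4.2 A Lower Bound for Every Link Function

The first lemma turns the residual rule into a vote.

**Lemma 1.** *For either solver, put $W_j=\beta_j(\langle a_j,\phi\rangle_n+\lambda\|a_j\|_n)$, with $\lambda=0$ for matching pursuit. Then $W_j\ge0$,*
$$J(\beta_-)-J(\beta_+)=\sum_jW_jY_j,\qquad\text{and}\qquad\sum_jW_j=\|\phi\|_n^2-J(\beta)\le1 .$$

The weights do not depend on the labels. Define the effective number of voters by $N(\beta)=(\sum_jW_j)^2/\sum_jW_j^2$, with $N=0$ if $W=0$. By Cauchy–Schwarz, $N(\beta)\le|\operatorname{supp}\beta|$. The second lemma bounds this number.

**Lemma 2.** *Assume (A1). Uniformly in $t\ge1$ and in the penalty rule, both*
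$$\Pr\big(|\operatorname{supp}\beta^\lambda|>t\sqrt{n\log n}\big)\qquad\text{and}\qquad\Pr\big(\sup_sN(\beta^{(s)})>t\sqrt{n\log n}\big)$$
*are at most $C/t+o(1)$, where $C$ depends only on $\kappa_0$ and $F(\mathcal X_0)$.*

**Theorem 1.** *Assume (A1). Let $\eta_0$ be measurable with $|\eta_0|\le1/4$, and let $0<\delta\le1/4$ satisfy $F(|\eta_0|\le\delta/2)>0$. There is $c>0$ such that, for all large $n$, every non-negative SRC $g$ satisfies*
$$\int_{-\delta}^{\delta}\mathcal E(g;\eta_0+\theta)\,d\theta\ \ge\ \frac c{\sqrt{n\log n}} .$$

Thus the obstruction is already present in a one-parameter family of regression functions. It requires no smoothness, and it applies to blockmodels with noisy labels.

### 4.3 The Exact Rate for Smooth Models

For a smooth model of dimension $m$, put
$$r_n=\max\big\{(n\log n)^{-1/2},\ n^{-4/(m+4)}\big\}.$$
For large $n$, the first term is the maximum when $m\le3$ and the second when $m\ge4$. We measure the smoothing bias of $\beta\ge0$ by
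$$b(\beta)=\sup_{\|f\|_{C^2}\le1}\Big|\sum_j\beta_jf(X_j)-f(X_0)\Big|,$$
and we set $Q(\beta)=b(\beta)^2+\|\beta\|_2^2$.

**Lemma 3.** *In a smooth model, with probability $1-O(n^{-2})$, the vector $\beta^0$ and all $\beta^{(s)}$ with $s\ge\sqrt{n\log n}$ satisfy $Q(\beta)\le Cr_n$ and $N(\beta)\ge c/r_n$.*

In particular, the order in Lemma 2 is attained whenever $m\le3$.

**Theorem 2.** *Fix a smooth model of dimension $m$ and a sufficiently large $R$. There are $c,C>0$ such that, for all large $n$:*

1. *every non-negative SRC has $\sup_{\eta\in\mathcal H_R}\mathcal E(g;\eta)\ge cr_n$;*
2. *every saturated non-negative SRC has $\sup_{\eta\in\mathcal H_R}\mathcal E(g;\eta)\le Cr_n$.*

The loss in low dimension can be avoided. Define the *two-step classifier* $\tilde g=\operatorname{sign}\sum_j\tilde\beta_jY_j$, where
$$\tilde\beta=\arg\min\Big\{\big\|n^{-1}A(\phi-A\beta)\big\|_n^2+\|\beta\|_2^2:\ \beta\ge0,\ \textstyle\sum_j\beta_j=1\Big\}.$$
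It fits common-neighbor counts, which were used for neighborhood smoothing in [13], and it makes the ridge penalty explicit.

**Theorem 3.** *In the setting of Theorem 2, every classifier has worst-case excess risk at least $cn^{-4/(m+4)}$ over $\mathcal H_R$, even if it observes the latent positions. The classifier $\tilde g$ has worst-case excess risk at most $Cn^{-4/(m+4)}$. Hence a non-negative SRC can attain the minimax rate if and only if $m\ge4$, and in that case every saturated one does.*

We add three remarks. First, neither saturated SRC nor $\tilde g$ uses $m$, $\kappa$ or $F$. Second, the stability in $s$ observed in [1] has an exact counterpart here: all sparsity levels above $\sqrt{n\log n}$ give the same rate, and no smaller level improves on it. Third, the density of $F$ need not be continuous. Fitting the mean of $\phi$ balances the weights around $X_0$, which removes the first-order bias.

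## 5 Examples

**Dot product links.** Let $M$ be the unit sphere in $\mathbb R^{m+1}$, and let $\kappa(x,y)=\alpha_0+\alpha_1\langle x,y\rangle$ with $0<|\alpha_1|<\min(\alpha_0,1-\alpha_0)$. The functions $\kappa(u,\cdot)\pm\kappa(-u,\cdot)$ span the affine functions, and $|y|^2=1$. So (A1) and (A3) hold. On the circle, the rate of SRC is $(n\log n)^{-1/2}$, while the minimax rate is $n^{-4/5}$.

**Gaussian links.** Let $M$ be as in (A2), and let $\kappa(x,y)=\alpha e^{-|x-y|^2/\ell^2}$ with $0<\alpha<1$. Compactness gives (A1).

For (A3), suppose a continuous functional $L$ on $C^2(M)$ annihilates every $\kappa(u,\cdot)$. Regard $L$ as a compactly supported distribution on $\mathbb R^D$. Applying it in both variables gives $\int|\hat L(\omega)|^2e^{-\ell^2|\omega|^2/4}d\omega=0$, so $L=0$. By Hahn–Banach, $V(\kappa)=C^2(M)$.

**Contamination.** Start from a smooth model and flag each vertex independently with a fixed probability in $(0,1)$. Between two flagged vertices, the occlusion model of [1] replaces $\kappa$ by $0$, and the linkage reversion model replaces it by $1-\kappa$.

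The new latent space is $M\times\{0,1\}\subset\mathbb R^{D+1}$. Condition (A2) persists, and (A1) holds with $\mathcal X_0\times\{0\}$. Write functions on this space as pairs. Unflagged rows generate $(f,f)$ for every $f\in V(\kappa)$, so (A3) requires only the further function $(0,1)$.

Under occlusion, the flagged rows $(\kappa(u,\cdot),0)$ supply it. Under reversion, differences of rows are $(0,1-2\kappa(u,\cdot))$, which supply it for the dot product link when $\alpha_0\ne1/2$. In these cases Theorems 2 and 3 apply with the same $m$. In particular, no fixed occlusion rate below one changes the order of the risk.

## 6 Discussion

SRC was introduced to avoid choosing a model dimension. In smooth models it also chooses a neighborhood size, because the edge noise penalizes concentrated weights. The same noise caps the number of voters, and the cap costs accuracy exactly in dimensions one, two and three.

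The results concern two classes, a fixed link function and non-negative coefficients. Non-negativity is the setting of the theorem in [1], but the experiments there use signed coefficients, which we do not analyze. Our lower bounds do not cover tuning that uses the labels, or an $\ell_1$ penalty chosen from $A$. They are average-case or worst-case statements, so particular regression functions may be easier. We have not determined leading constants.

## 7 Appendix

### 7.1 Notation and Preliminary Estimates

The constants $c,C>0$ may change between occurrences. They depend only on the model and, where relevant, on $R,\eta_0,\delta$. We take $n$ large. "With high probability" (whp) means with probability $1-O(n^{-10})$. Put
$$\epsilon=\sqrt{\log n/n},\quad p_i=\kappa(X_i,X_0),\quad P_{ij}=\kappa(X_i,X_j),\quad z=\phi-p,\quad Z=A-P .$$
The columns of $P$ and $Z$ are $P_j$ and $Z_j$. An unsubscripted vector norm is Euclidean.

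Under (A1), the set $I=\{i\ge1:X_i\in\mathcal X_0\}$ has at least $cn$ elements whp. When analyzing the edges we condition on positions with this property. Note that $|z_i|\ge\kappa_0$ for $i\in I$, and that $z$ is conditionally independent of $A$.

Let $\bar\Phi$ be the standard normal tail. We use the Berry–Esseen theorem in the following form. A sum of $O(n)$ independent, uniformly bounded variables with variance at least $cn$ is within $C/\sqrt n$, in Kolmogorov distance, of the normal law with the same mean and variance. We also use the hazard bounds
$$-(\log\bar\Phi)'(t)\le1+t_+\quad(t\in\mathbb R),\qquad-(\log\bar\Phi)'(t)\ge(1+t)/3\quad(t\ge0).\tag{1}$$

**Proof of Lemma 1.** Expanding the squares gives
$$J(\beta_-)-J(\beta_+)=\langle A\beta_+-A\beta_-,\,2\phi-A\beta\rangle_n=\sum_jY_j\beta_j\langle a_j,2\phi-A\beta\rangle_n .$$
The optimality conditions give $\beta_j\langle a_j,\phi-A\beta\rangle_n=\lambda\|a_j\|_n\beta_j$, so the coefficient of $Y_j$ is $W_j$. The coefficients sum to $\langle A\beta,2\phi-A\beta\rangle_n=\|\phi\|_n^2-J(\beta)$. ∎

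**Proposition 1.** *Under (A1), the following event $\Omega$ holds whp:*

- *(a) $\langle a_j,\phi\rangle_n\ge c$ for every $j$;*
- *(b) $\|Z\|_{\rm op}\le C\sqrt n$;*
- *(c) $\|A\gamma-tp\|_n^2\ge c\|\gamma\|_2^2-C\epsilon^2\|\gamma\|_1^2$ for all $\gamma\in\mathbb R^n$ and $t\in\mathbb R$.*

*Proof.* Part (a) follows from Hoeffding's inequality applied to the rows in $I$. Part (b) is the standard norm bound for a symmetric matrix with independent, bounded, centered entries [14, Section 4.4]. The diagonal of $Z$ contributes at most $1$.

For (c), let $k=\lfloor c_0n/\log n\rfloor$. Fix $t$ and a unit vector $\gamma$ supported on a set $T$ of size $k$. The variables $(A\gamma)_i-tp_i$, $i\in I\setminus T$, are independent. Their variances are at least $c$ and their centered fourth moments are at most $C$. By symmetrization and the Paley–Zygmund inequality, each exceeds $c$ in absolute value with probability at least $c$. Hence $\|A\gamma-tp\|_n\ge c$, except with probability $e^{-cn}$.

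Take a union bound over $T$, over a $1/n$-net of the unit sphere in $\mathbb R^T$, and over a $1/n$-grid of $|t|\le n$. There are $e^{O(k\log n)}$ choices, so the bound succeeds for small $c_0$. Since $\|A\gamma\|_n\le\|\gamma\|_1\le\sqrt k\|\gamma\|_2$ and $c\le\|p\|_n\le1$, the discretization error is $o(1)$, and the range $|t|>n$ is trivial. Thus whp $\|HA\gamma\|_n^2\ge c\|\gamma\|_2^2$ for all $k$-sparse $\gamma$, where $H$ projects onto $p^\perp$.

We extend this by Maurey's sampling argument, as in the transfer principle of [15]. Given $\gamma\ne0$, let $\gamma^*$ be the average of $k$ independent vectors, each equal to $\|\gamma\|_1\operatorname{sign}(\gamma_l)e_l$ with probability $|\gamma_l|/\|\gamma\|_1$. Then $\gamma^*$ is $k$-sparse with mean $\gamma$, so
$$c\|\gamma\|_2^2\le cE\|\gamma^*\|_2^2\le E\|HA\gamma^*\|_n^2\le\|HA\gamma\|_n^2+\|\gamma\|_1^2/k .\qquad∎$$

On $\Omega$, any $\beta\ge0$ with $J(\beta)\le J(0)$ satisfies $c\|\beta\|_1\le\langle A\beta,\phi\rangle_n\le2$. Hence every vector produced by Algorithm 1 has
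$$\|\beta\|_1\le C.\tag{2}$$

The next statement is the usual rate for greedy approximation [16], adapted to the sign constraint.

**Proposition 2.** *On $\Omega$, for all $s\ge1$,*
$$\|A(\beta^{(s)}-\beta^0)\|_n^2\le J(\beta^{(s)})-J(\beta^0)\le C/s .$$

*Proof.* The first inequality holds because $A\beta^0$ is the projection of $\phi$ onto a convex cone containing $A\beta^{(s)}$.

Let $\Delta_t=J(\beta^{(t)})-J(\beta^0)$, and let $q_t$ be the maximum in the selection step. If $q_t\le0$, then $\Delta_t=0$. Otherwise, adding $q_t$ times the selected normalized column shows that $\Delta_{t+1}\le\Delta_t-q_t^2$. The residual $\phi-A\beta^{(t)}$ is orthogonal to $A\beta^{(t)}$, so convexity and (2) give
$$\Delta_t\le2\langle\phi-A\beta^{(t)},A\beta^0\rangle_n\le Cq_t .$$
Thus $1/\Delta_{t+1}\ge1/\Delta_t+c$ as long as $\Delta_{t+1}>0$. ∎

### 7.2 Proof of Lemma 2

We use a leave-one-out argument, a familiar device in high-dimensional regression [17]. The aim is to show that a coefficient is not much more likely to be positive than to exceed a multiple of $(n\log n)^{-1/2}$. The bound (2) then limits the support. Because $A$ is symmetric, removing a column also requires removing a row, and controlling that perturbation takes two passes.

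If $\lambda\ge1$, then $\beta^\lambda=0$, so we may replace $\lambda$ by $\min(\lambda,1)$. Write $\beta=\beta^\lambda$, $S=\operatorname{supp}\beta$ and $\Lambda=\lambda\sqrt n$. Define the scores
$$\psi_l(\beta)=\langle a_l,\phi-A\beta\rangle-\Lambda\|a_l\| .$$
Optimality means that $\psi_l(\beta)\le0$, with equality on $S$.

**Step 1: deleting a vertex.** Fix $j$. Let $\mathcal F_j$ be generated by $\phi$ and the training edges not incident to $j$. Delete row $j$ and column $j$, and solve the reduced problem with the same $\Lambda$. Let $\beta'$ be the solution, extended by $\beta'_j=0$. It is $\mathcal F_j$-measurable, and on $\Omega$ the proof of (2) gives $\|\beta'\|_1\le C$. Put
$$\rho=\phi-A\beta',\qquad\gamma=\beta-\beta',\qquad u=A\gamma,\qquad\psi=\psi_j(\beta').$$

For $l\ne j$, let $\psi'_l$ be the score of $\beta'$ in the reduced problem. On $\Omega$ we have $|\psi_l(\beta')-\psi'_l|\le C$. Indeed, $|\rho_j|\le C$, and deleting one entry changes $\|a_l\|$ by at most $C/\sqrt n$.

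The two sets of optimality conditions give $\sum_l\gamma_l\psi_l(\beta)\ge0$ and $\sum_{l\ne j}\gamma_l\psi'_l\le0$. Since $\psi_l(\beta')-\psi_l(\beta)=\langle a_l,u\rangle$, we obtain on $\Omega$
$$\|u\|^2=\sum_l\gamma_l\big(\psi_l(\beta')-\psi_l(\beta)\big)\le\beta_j\psi+C_1\|\gamma\|_1.\tag{3}$$
Also,
$$\psi\le\sqrt n\|u\|,\qquad\text{and}\qquad|\psi|\le\sqrt n\|u\|\ \text{ if }\beta_j>0.\tag{4}$$

Suppose that $(\log n)^{-1/2}\le\nu\le C$, and that events $E_j\in\mathcal F_j$ satisfy
$$C_1\|\gamma\|_1\le\tfrac12(\|u\|^2+\nu^2)\quad\text{on }E_j\cap\Omega.\tag{5}$$
On this event $\|u\|^2\le2\beta_j\psi+\nu^2$, which gives two implications:
$$\beta_j>0\ \Rightarrow\ \psi\ge-\nu\sqrt n,\qquad\qquad\psi\ge2\nu\sqrt n\ \Rightarrow\ \beta_j\ge\frac{\nu}{2\sqrt n}.\tag{6}$$
For the first, $\psi<0$ forces $\|u\|\le\nu$, and (4) applies. For the second, (4) gives $2\beta_j\ge\psi/n-\nu^2/\psi$.

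**Step 2: the score is nearly Gaussian.** Let $\mu=E\|a_j\|^2\in[cn,n]$ and $\zeta=\Lambda/(2\sqrt\mu)\le C$. We have the identity
$$\|a_j\|=\frac{\sqrt\mu}2+\frac{\|a_j\|^2}{2\sqrt\mu}-\frac{(\|a_j\|-\sqrt\mu)^2}{2\sqrt\mu}.$$
By Hoeffding's inequality, whp $\psi=\hat\psi+O(\log n)$, where
$$\hat\psi=\sum_{i\ne j}A_{ij}(\rho_i-\zeta)-\Lambda\sqrt\mu/2 .$$
The coefficients $\rho_i-\zeta$, $i\ne j$, are $\mathcal F_j$-measurable, while $a_j$ is independent of $\mathcal F_j$.

Let $G_j\in\mathcal F_j$ be the event that $\|\beta'\|_1\le C$ and $\sum_{i\in I\setminus\{j\}}(\rho_i-\zeta)^2\ge cn$. It holds whp. To see this, let $z^\circ$ be $z$ restricted to $I\setminus\{j\}$. Hoeffding's inequality bounds the inner products of $z^\circ$ with $p$, $\mathbf 1$ and every $a_l$ by $C\sqrt{n\log n}$. Therefore
$$\langle z^\circ,\rho-\zeta\mathbf 1\rangle\ge\|z^\circ\|^2-C\sqrt{n\log n}\ge cn,$$
and Cauchy–Schwarz gives the claim.

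On $G_j$, the conditional law of $\hat\psi$ is that of a sum of independent bounded terms with variance of order $n$. For every real $t$ and $0\le\Delta\le C$, (1) gives
$$\bar\Phi(t)\le Ce^{C\Delta\sqrt{\log n}}\,\bar\Phi(t+\Delta)+1/n,$$
where the last term covers $t>\sqrt{2\log n}$. Put $K_\nu=Ce^{C\nu\sqrt{\log n}}$. The Berry–Esseen theorem now yields, on $G_j$,
$$\Pr(\hat\psi\ge-2\nu\sqrt n\mid\mathcal F_j)\le K_\nu\big[\Pr(\hat\psi\ge3\nu\sqrt n\mid\mathcal F_j)+n^{-1/2}\big].$$
Integrate over $E_j\cap G_j$ and apply (6) on both sides:
$$\Pr(E_j,\ \beta_j>0)\le CK_\nu\big[\Pr\big(\Omega,\ \beta_j\ge\nu/(2\sqrt n)\big)+n^{-1/2}\big].$$
Summing over $j$ and using (2), we conclude that (5) implies
$$\sum_j\Pr(E_j,\ \beta_j>0)\le CK_\nu\sqrt n/\nu.\tag{7}$$

**Step 3: first pass.** Since $\|\gamma\|_1\le C$ on $\Omega$, condition (5) holds with $E_j$ the whole space and $\nu$ a large constant. Hence $E|S|\le C\sqrt n\,e^{C\sqrt{\log n}}$, and
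$$\Pr(|S|>n^{3/4})=o(1).\tag{8}$$

**Step 4: second pass.** Suppose that $\Omega$ holds and that one of $\beta,\beta'$ has mass at most $\omega$ outside a set of size at most $n^{3/4}$. We claim that
$$\|\gamma\|_1\le C(n^{-1/8}\|u\|+\omega).\tag{9}$$
If the vector is $\beta'$, the negative part of $\gamma$ has mass at most $\omega+n^{3/8}\|\gamma\|_2$. If it is $\beta$, the same holds for the positive part. In the identity $\langle\phi,u\rangle=\sum_l\gamma_l\langle a_l,\phi\rangle$, all the weights $\langle a_l,\phi\rangle$ lie in $[cn,n]$. In either case, therefore,
$$\|\gamma\|_1\le C\big(n^{-1/2}\|u\|+\omega+n^{3/8}\|\gamma\|_2\big).$$
Proposition 1(c) gives $\|\gamma\|_2\le C(n^{-1/2}\|u\|+\epsilon\|\gamma\|_1)$. Since $n^{3/8}\epsilon\to0$, (9) follows.

Now let $E_j$ be the event that $\beta'$ has mass at most $n^{-1/9}$ outside its $\lfloor n^{3/4}\rfloor$ largest coordinates. By (9), condition (5) holds with $\nu=(\log n)^{-1/2}$. For this choice $K_\nu$ is bounded, so the sum in (7) is at most $C\sqrt{n\log n}$.

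Suppose that $\Omega$ holds, $|S|\le n^{3/4}$ and $0<\beta_j\le n^{-1/2}$. By (3) and (4), $\|u\|^2\le\|u\|+C$, so $\|u\|\le C$. Applying (9) to $\beta$ with $\omega=0$ gives $\|\gamma\|_1\le Cn^{-1/8}$. Hence $E_j$ holds. By (2), at most $C\sqrt n$ coordinates of $\beta$ exceed $n^{-1/2}$. We conclude that
$$E\big[\,|S|\,\mathbf 1\{\Omega,\ |S|\le n^{3/4}\}\big]\le C\sqrt{n\log n}.$$
Markov's inequality and (8) prove the bound for $\beta^\lambda$.

**Step 5: matching pursuit.** Work on $\Omega$, with $k=|\operatorname{supp}\beta^0|\le n^{3/4}$. Optimality gives $c\le\langle a_j,\phi\rangle_n\le\langle a_j,A\beta^0\rangle_n\le\|\beta^0\|_1$, so $\|\beta^0\|_2^2\ge c/k$. Propositions 1(c) and 2 give
$$\|\beta^{(s)}-\beta^0\|_2^2\le C(1/s+\epsilon^2).$$
Hence $\|\beta^{(s)}\|_2^2\ge c/k$ whenever $s\ge C_2k$, for a large constant $C_2$. Since $W_j\ge c\beta^{(s)}_j$ and $\sum_jW_j\le1$, we get $N(\beta^{(s)})\le Ck$ for these $s$.

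For $s<C_2k$, we have $N(\beta^{(s)})\le s<C_2k$. The second bound of the lemma now follows from the first with $\lambda=0$. ∎

### 7.3 Proof of Theorem 1

The joint law of the positions and the graph does not depend on $\theta$. By Lemma 2, with probability at least $c$ we have both $|\eta_0(X_0)|\le\delta/2$ and $N(\beta)\le C\sqrt{n\log n}$. Condition on positions and a graph with these properties. Put $\theta_0=-\eta_0(X_0)$, so that $\eta(X_0)=\theta-\theta_0$.

If $W=0$, the output is $+1$. It differs from the Bayes label for all $\theta\in(\theta_0-\delta/2,\theta_0)$, which contributes a constant to the integral.

Otherwise, let $w=W/\sum_jW_j$ and $\sigma=\|w\|_2=N(\beta)^{-1/2}\le1$. The vote $\sum_jw_jY_j$ has mean $\sum_jw_j\eta_0(X_j)+\theta$. Its centered version $\xi$ satisfies $E\xi^2\ge\frac34\sigma^2$ and $E\xi^4\le C\sigma^4$. Hölder's inequality gives $E\xi_+=E\xi_-\ge c\sigma$. By Paley–Zygmund, for some constant $c_1\in(0,\delta/2]$,
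$$\Pr(\xi>c_1\sigma)\ge c_1,\qquad\Pr(\xi<-c_1\sigma)\ge c_1 .$$

Suppose the mean of the vote at $\theta_0$ is non-positive; the other case is symmetric. For $\theta_0<\theta<\theta_0+c_1\sigma$, the Bayes label is $+1$, while the vote is negative with probability at least $c_1$. The conditional contribution to the integral is therefore at least
$$c_1\int_0^{c_1\sigma}t\,dt\ge c/N(\beta)\ge c(n\log n)^{-1/2}.\qquad∎$$

### 7.4 The Geometry of Smooth Models

Condition on $X_0=x$. All estimates below are uniform in $x$. Let $d_j=|X_j-x|$, and let $\Pi$ be the orthogonal projection onto the tangent space $T_xM$.

Taylor's formula on $M$ gives
$$|f(y)-f(x)-\langle\nabla f(x),\Pi(y-x)\rangle|\le C\|f\|_{C^2}|y-x|^2 .$$
Conversely, the functions $1$, $\Pi(y-x)$ and $|y-x|^2$ have bounded $C^2$ norms. Hence, for $\beta\ge0$,
$$b(\beta)\asymp\big|\|\beta\|_1-1\big|+\Big|\sum_j\beta_j\Pi(X_j-x)\Big|+\sum_j\beta_jd_j^2.\tag{10}$$

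The next proposition shows that fitting the mean column controls this bias. Its proof uses interpolating test functions, in the spirit of dual certificates in super-resolution [18].

**Proposition 3.** *Under (A2) and (A3), whp $\|p-P\beta\|_n\asymp b(\beta)$ for all $\beta\ge0$.*

*Proof.* The upper bound holds because the functions $\kappa(X_i,\cdot)$ are bounded in $C^2$.

For the lower bound, write $\mathcal Df=\sum_j\beta_jf(X_j)-f(x)$. By (10), $b(\beta)\le C_3\max_f|\mathcal Df|$, where $f$ ranges over the finitely many functions in (A3). Approximate each such $f$ in $C^2$, within $1/(4C_3)$, by a finite combination of functions $\kappa(u_l,\cdot)$.

The map $u\mapsto\kappa(u,\cdot)$ is continuous into $C^2(M)$. So we may replace each $\kappa(u_l,\cdot)$ by the average of $\kappa(X_i,\cdot)$ over a sufficiently small fixed ball around $u_l$, at a further total cost of $1/(4C_3)$. Whp each of these balls contains at least $cn$ sample points.

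Thus $f$ is within $1/(2C_3)$ of a function $\hat f=n^{-1}\sum_iv_i\kappa(X_i,\cdot)$ with $\max_i|v_i|\le C$. Since $\mathcal D\hat f=\langle v,P\beta-p\rangle_n$, we get $b(\beta)\le C\|p-P\beta\|_n+b(\beta)/2$. ∎

We have $\|Z\beta\|_n\le C\|\beta\|_2$ on $\Omega$. Combining this with Propositions 1(c) and 3 shows that whp, for all $\beta\ge0$ with $\|\beta\|_1\le C$,
$$cQ(\beta)-C\epsilon^2\le\|p-A\beta\|_n^2\le CQ(\beta).\tag{11}$$

**Proposition 4.** *Assume (A2). Let $h\to0$ with $nh^m\ge n^c$. Whp the following hold.*

- *(a) For every integer $\ell\ge1$, at most $Cn(\ell h)^m$ indices have $d_j\le\ell h$.*
- *(b) There are index sets $U_1,\dots,U_{2m}$, determined by the positions, each of size at least $cnh^m$, on which $d_j\le Ch$. For any non-empty subsets $U'_k\subset U_k$, some probability vector $\beta^\circ$ supported on $\bigcup_kU'_k$ satisfies $b(\beta^\circ)\le Ch^2$ and $\|\beta^\circ\|_2^2\le1/\min_k|U'_k|$.*

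*Proof.* Part (a) follows from Chernoff's bound and a union bound over $\ell\le C/h$. Larger $\ell$ are trivial.

For (b), use $y\mapsto\Pi(y-x)$ as a chart near $x$, and let $e_1,\dots,e_m$ be an orthonormal basis of $T_xM$. Let the $U_k$ index the sample points in the $2m$ chart balls with centers $\pm he_i$ and radius $h/(2\sqrt m)$. Each ball has $F$-measure at least $ch^m$, so Chernoff's bound gives the sizes.

The mean of $\Pi(X_j-x)$ over $U'_k$ lies in the corresponding ball. Every unit tangent vector has inner product at least $h/\sqrt m$ with one of the centers, and hence positive inner product with one of these means. By separation, $0$ lies in the convex hull of the means. Take the corresponding mixture of the uniform distributions on the $U'_k$. The two bounds follow from (10) and the convexity of $\|\cdot\|_2^2$. ∎

### 7.5 Proof of Lemma 3

Write $r=r_n$ and $h=r^{1/4}$, and put $t_j=\langle z,Z_j\rangle_n$. Whp $\max_j|t_j|\le C\epsilon$. This crude bound is too weak when $m\le4$. We need a level $\tau$ that enough nearby columns reach and that few columns exceed by much.

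**Proposition 5.** *There is $\tau\in[0,C\epsilon]$, depending on the positions and $z$, such that whp:*

- *(a) $\sum_j(t_j-\tau-r-h^2d_j^2)_+^2\le Cr$;*
- *(b) each $U_k$ contains at least $c/r$ indices with $t_j\ge\tau-r$.*

*Proof.* If $m\ge5$, then $\epsilon=o(r)$ and $nh^m=1/r$, so $\tau=0$ works.

Let $m\le4$, so that $(n\log n)^{-1/2}\le r\le n^{-1/2}$. Put $\mathcal N=\{j:d_j\le h\log n\}$. This set contains every $U_k$, and $|\mathcal N|\le Cn^{7/8}\log n$. Indices outside $\mathcal N$ contribute nothing to (a), since for them $h^2d_j^2>r\log^2n\gg\epsilon$.

Condition on $z$. For $j\in\mathcal N$, let $t'_j=n^{-1}\sum_{i\notin\mathcal N}z_iZ_{ij}$. These variables involve disjoint sets of edges, so they are independent. By Hoeffding's inequality, whp
$$\max_{j\in\mathcal N}|t_j-t'_j|\le Cn^{-9/16}\log n\le r .$$
The variable $t'_j$ has mean zero and variance $\sigma_j^2/n$, where
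$$\sigma_j^2=n^{-1}\sum_{i\notin\mathcal N}z_i^2P_{ij}(1-P_{ij}).$$
Define $\sigma^2$ in the same way, with $p_i$ in place of $P_{ij}$. By (A1), $\sigma$ and $\sigma_j$ lie in $[c,1]$. Since $\kappa$ is Lipschitz, $|\sigma_j-\sigma|\le Ch\log n$.

Set $q=1/(2nh^mr)$. Define $v\ge0$ by $\bar\Phi(v)=q$, and let $\tau=\sigma v/\sqrt n$. If $m=4$, then $q=1/2$ and $v=0$. If $m\le3$, then $n^{-3/8}/2\le q\le n^{-1/9}$, so $v\asymp\sqrt{\log n}$. In both cases
$$(1+v)\sqrt n\,r\asymp1,\qquad(1+v)\,|\sigma v/\sigma_j-v|=o(1).$$
The second relation and (1) give $\bar\Phi(\sigma v/\sigma_j)\asymp q$. The first relation, (1) and the Berry–Esseen theorem then give, for $y\ge0$,
$$\Pr(t'_j\ge\tau)\ge cq,\qquad\Pr(t'_j>\tau+ry)\le Cqe^{-cy}+Cn^{-1/2}.\tag{12}$$
Since $|U_k|q\ge c/r$, Chernoff's bound proves (b).

For (a), let $e_j=\min\{(t'_j-\tau-h^2d_j^2)_+,\,C\epsilon\}$, with $C$ large enough that whp the truncation has no effect. Note that $h^2d_j^2=r(d_j/h)^2$. Integrating (12) gives
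$$Ee_j^2\le Cqr^2e^{-cd_j^2/h^2}+C\epsilon^2n^{-1/2}.$$
By Proposition 4(a), $\sum_je^{-cd_j^2/h^2}\le Cnh^m$. Hence
$$\sum_{j\in\mathcal N}Ee_j^2\le Cr+Cn^{-5/8}\log^2n\le Cr .$$
The $e_j^2$ are independent and bounded by $C\epsilon^2$, and $r/\epsilon^2\ge n^{1/3}$. Chernoff's bound gives $\sum_je_j^2\le Cr$ whp, which proves (a). ∎

We now prove the lemma. Expand the objective:
$$J(\beta)-\|z\|_n^2=\|p-A\beta\|_n^2+2\langle z,p-P\beta\rangle_n-2\sum_j\beta_jt_j.\tag{13}$$
By Hoeffding's inequality, whp $|\langle z,p\rangle_n|\le C\epsilon$ and $|\langle z,p-P_j\rangle_n|\le C\epsilon d_j$ for all $j$.

Let $\beta\ge0$ satisfy (2), so that $b=b(\beta)\le C$. By (10) and Cauchy–Schwarz, $\sum_j\beta_jd_j\le C\sqrt b$. Using $\epsilon\le h^3$, we obtain
$$|\langle z,p-P\beta\rangle_n|\le C\epsilon\big(b+\sqrt b\big)\le Ch^3\sqrt b\le C(h^2b+r).\tag{14}$$

Apply Proposition 4(b) to the subsets supplied by Proposition 5(b). The resulting vector has $Q(\beta^\circ)\le Cr$ and $\sum_j\beta^\circ_jt_j\ge\tau-r$. By (11), (13) and (14),
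$$J(\beta^\circ)-\|z\|_n^2\le-2\tau+Cr.\tag{15}$$

Now let $\beta$ be any of the vectors in the lemma. Since $(n\log n)^{-1/2}\le r$, Proposition 2 gives $J(\beta)\le J(\beta^\circ)+Cr$. By Proposition 5(a), (10) and $\tau\le h^2=\sqrt r$,
$$\sum_j\beta_jt_j\le(\tau+r)\|\beta\|_1+h^2\sum_j\beta_jd_j^2+C\sqrt r\|\beta\|_2\le\tau+Cr+C\sqrt{rQ(\beta)} .$$
Substituting this, (11) and (14) into (13) gives
$$J(\beta)-\|z\|_n^2\ge cQ(\beta)-2\tau-Cr-C\sqrt{rQ(\beta)} .$$
On comparison with (15), the terms in $\tau$ cancel. We are left with $Q\le Cr+C\sqrt{rQ}$, so $Q(\beta)\le Cr$.

Finally, (10) gives $\|\beta\|_1\ge1/2$, and $c\beta_j\le W_j\le\beta_j$. Hence $N(\beta)\ge c/r$. ∎

### 7.6 Proofs of Theorems 2 and 3

**From weights to risk.** Let $\eta\in\mathcal H_R$. Suppose that a probability vector $w$, computed from the graph alone, satisfies with probability $1-O(n^{-2})$
$$\Big|\sum_jw_j\eta(X_j)-\eta(x)\Big|\le C\sqrt r,\qquad\|w\|_2^2\le Cr,\tag{16}$$
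where $r\ge1/n$. Condition on such positions and graph. By Hoeffding's inequality, $\operatorname{sign}\sum_jw_jY_j$ differs from $\operatorname{sign}\eta(x)$ with probability at most $Ce^{-c\eta(x)^2/r}$. Split the range of $|\eta(X_0)|$ into intervals of length $\sqrt r$ and use the margin condition. The excess risk is at most
$$C\sum_{\ell\ge1}\ell\sqrt r\cdot R\ell\sqrt r\cdot e^{-c(\ell-1)^2}+O(n^{-2})\le Cr.\tag{17}$$

**Upper bound in Theorem 2.** Let $\Gamma=\|p\|_n^2\in[c,1]$. Whp $\langle a_j,\phi\rangle_n=\Gamma+O(d_j+\epsilon)$ for all $j$. By (10) and Lemma 3,
$$\sum_jW_j\big(\eta(X_j)-\eta(x)\big)=\Gamma\sum_j\beta_j\big(\eta(X_j)-\eta(x)\big)+O\Big(\sum_j\beta_jd_j^2+\epsilon\Big)=O(\sqrt{r_n}).$$
Also $\sum_jW_j\ge c$ and $N(\beta)\ge c/r_n$. So the normalized weights satisfy (16) with $r=r_n$, and Lemma 1 and (17) give the bound.

**Upper bound in Theorem 3.** Let $\kappa_2(u,y)=\int\kappa(u,v)\kappa(v,y)\,dF(v)$. This is a $C^2$ link function, and we claim that it satisfies (A3).

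Let $L$ be a continuous functional annihilating $V(\kappa_2)$. The function $f(v)=L\kappa(v,\cdot)$ is continuous and satisfies $\int f(v)\kappa(v,\cdot)\,dF(v)=0$. Applying $L$ gives $\int f^2dF=0$, so $f=0$. By Hahn–Banach, $V(\kappa)\subset V(\kappa_2)$, which proves the claim.

Hoeffding's inequality, applied over the intermediate vertex, gives whp
$$(A^2/n)_{ij}=\kappa_2(X_i,X_j)+O(\epsilon)\quad(i\ne j),\qquad(A\phi/n)_i=\kappa_2(X_i,x)+O(\epsilon).$$
For a probability vector $\beta$, the diagonal entries contribute at most $n^{-1/2}$ in the norm $\|\cdot\|_n$. By Proposition 3 for $\kappa_2$, the two-step objective therefore lies between $cQ(\beta)-C\epsilon^2$ and $CQ(\beta)+C\epsilon^2$.

Apply Proposition 4(b) with $h=n^{-1/(m+4)}$ and $U'_k=U_k$. This gives $Q(\beta^\circ)\le Ch^4$. Since $\epsilon^2\le h^4$, it follows that $Q(\tilde\beta)\le Ch^4$. Now (17) applies with $r=h^4$.

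**Lower bound in Theorem 3.** This is a standard hypercube argument (compare [8]), included to match our class. By Sard's theorem, we can shift and scale a coordinate function to obtain a smooth $\eta_0$ with $|\eta_0|\le1/4$ that has $0$ as an attained regular value.

For small $\delta\le1/4$, every $\eta$ with $\|\eta-\eta_0\|_{C^2}\le\delta$ has $|\nabla\eta|\ge c$ on $\{|\eta|\le c\}$. Integration in finitely many charts then gives $F(|\eta|\le t)\le Ct$. So all these functions belong to $\mathcal H_R$ when $R$ is large.

Choose a chart $v$ near a zero of $\eta_0$ in which $\eta_0=v_1$. Let $h=n^{-1/(m+4)}$. Place order $h^{1-m}$ disjoint cubes of side $2h$, with centers $v^l$ on $\{v_1=0\}$. Let $\chi:\mathbb R^m\to[0,1]$ be smooth, supported in $(-1,1)^m$, and equal to $1$ on $[-\frac12,\frac12]^m$. For signs $\omega_l$, put
$$\eta_\omega=\eta_0+ah^2\sum_l\omega_l\,\chi\big((v-v^l)/h\big).$$
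For a small constant $a$, these functions are within $\delta$ of $\eta_0$ in $C^2$.

Consider the slab $\{\|v-v^l\|_\infty\le h/2,\ |v_1|\le ah^2/2\}$. It has $F$-measure at least $ch^{m+1}$, and on it $\omega_l\eta_\omega\ge ah^2/2$.

Given the positions, the law of the graph does not depend on $\omega$. Changing one sign therefore changes the law of all the data, given $X_0$, by Kullback–Leibler divergence at most $Cnh^ma^2h^4=Ca^2$. For small $a$, Pinsker's inequality shows that any guess of a uniformly random $\omega_l$ errs with probability at least $1/4$. The excess risk, averaged over $\omega$, is thus at least
$$c\,h^{1-m}\cdot h^{m+1}\cdot h^2=cn^{-4/(m+4)} .$$

**Lower bound in Theorem 2.** With the same $\eta_0$ and $\delta$, all shifts $\eta_0+\theta$ with $|\theta|\le\delta$ lie in $\mathcal H_R$, and $F(|\eta_0|\le\delta/2)>0$. Theorem 1 gives worst-case excess risk at least $c(n\log n)^{-1/2}$ for every non-negative SRC. Together with the preceding bound, this gives $cr_n$.

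The last assertion of Theorem 3 follows because $r_n\asymp n^{-4/(m+4)}$ exactly when $m\ge4$. ∎

## References

[1] L. Chen, C. Shen, J. T. Vogelstein and C. E. Priebe, "Robust vertex classification," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2016. arXiv:1311.5954.

[2] J. Wright, A. Y. Yang, A. Ganesh, S. S. Sastry and Y. Ma, "Robust face recognition via sparse representation," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2009.

[3] C. Shen, L. Chen, Y. Dong and C. E. Priebe, "Sparse representation classification beyond ℓ1 minimization and the subspace assumption," *IEEE Trans. Inf. Theory*, 2020. arXiv:1502.01368.

[4] D. L. Sussman, M. Tang and C. E. Priebe, "Consistent latent position estimation and vertex classification for random dot product graphs," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2014.

[5] M. Tang, D. L. Sussman and C. E. Priebe, "Universally consistent vertex classification for latent positions graphs," *Ann. Statist.*, 2013.

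[6] M. Gjorgjevski, N. Keriven, S. Barthelmé and Y. De Castro, "Node regression on latent position random graphs via local averaging," arXiv:2410.21987.

[7] R. J. Samworth, "Optimal weighted nearest neighbour classifiers," *Ann. Statist.*, 2012.

[8] J.-Y. Audibert and A. B. Tsybakov, "Fast learning rates for plug-in classifiers," *Ann. Statist.*, 2007.

[9] M. Slawski and M. Hein, "Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization," *Electron. J. Stat.*, 2013.

[10] N. Meinshausen, "Sign-constrained least squares estimation for high-dimensional regression," *Electron. J. Stat.*, 2013.

[11] D. A. Hirshberg, "Least squares with error in variables," arXiv:2104.08931.

[12] A. M. Bruckstein, M. Elad and M. Zibulevsky, "On the uniqueness of nonnegative sparse solutions to underdetermined systems of equations," *IEEE Trans. Inf. Theory*, 2008.

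[13] Y. Zhang, E. Levina and J. Zhu, "Estimating network edge probabilities by neighbourhood smoothing," *Biometrika*, 2017.

[14] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[15] R. I. Oliveira, "The lower tail of random quadratic forms with applications to ordinary least squares," *Probab. Theory Related Fields*, 2016.

[16] A. R. Barron, A. Cohen, W. Dahmen and R. A. DeVore, "Approximation and learning by greedy algorithms," *Ann. Statist.*, 2008.

[17] N. El Karoui, D. Bean, P. J. Bickel, C. Lim and B. Yu, "On robust regression with high-dimensional predictors," *Proc. Natl. Acad. Sci. USA*, 2013.

[18] E. J. Candès and C. Fernandez-Granda, "Super-resolution from noisy data," *J. Fourier Anal. Appl.*, 2013.
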